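# RANDOM PERTURBATION DOES NOT MAKE SECOND-ORDER POINTS EASY TO FIND FOR BOUND CONSTRAINED NONCONVEX PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under bound constraints, gradient methods find an ε-approximate second-order stationary (SS2) point in time polynomial in the dimension and 1/ε. A small random linear perturbation removes degeneracy almost surely, which suggests that exact SS2 points and local minimizers then become easy to find. This paper shows that they do not, even for a quadratic on the unit box. Assuming the hardness of learning with errors and an exponential time hypothesis for local search, no algorithm finds an exact SS2 point or a local minimizer in smoothed polynomial time. More strongly, an algorithm that is polynomial in the dimension must pay a fixed positive power of 1/ε, whatever the distribution of the perturbation. The proof constructs a quadratic whose efficiently findable SS2 points measure the perturbation and cancel it.

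**Index Terms**— Bound constraints, second-order stationary (SS2) points, local minimizers, smoothed complexity, lower bounds

## 1. INTRODUCTION

We study the perturbed bound constrained problem

$$\underset{x\in[0,1]^d}{\text{minimize}}\quad F_c(x)=\tfrac12x^THx+(g+c)^Tx,\tag{1}$$

where $\|H\|\le1$, $\|g\|\le1$, and $c$ is a small random vector independent of $(H,g)$. This problem plays two roles.

• *A basic nonconvex model.* Quadratics on a box are the local models of nonnegative matrix factorization and power allocation. A lower bound for (1) applies to every general method for smooth objectives under bound or linear constraints.

• *A model of typical instances.* The vector $c$ represents noise in the data, as in smoothed analysis [3], or noise added on purpose to remove degeneracy.

### 1.1. Motivation

Lu, Zhao, Huang and Hong [1] proposed perturbed projected gradient descent (PP-GD), which reaches approximate SS2 points at a sublinear rate. Their third numerical case shows that it can stop at a degenerate saddle on the boundary.

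The follow-up work [2] proposed a random linear perturbation as the remedy. Strict complementarity then holds almost surely, and *exact* SS2 points satisfy the stronger second-order condition whose verification is hard in general [4]. The corresponding statement for approximate points was left open.

The remedy is efficient if perturbed instances can be solved exactly, or to very high accuracy, in polynomial time. We ask whether they can.

### 1.2. State of the art

Polynomial bounds in $1/\epsilon$ are known for several notions of second-order stationarity [1, 2, 5]. At high accuracy the worst case is hard:

- Finding a local minimizer of a quadratic over a polytope is NP-hard [6].
- Finding a KKT point of a quadratic over a box is CLS-complete [7].
- Finding an SS2 point is PLS-complete [8].

These results concern unperturbed data.

Perturbation often removes hardness that is due to high precision. Binary linear optimization problems with pseudo-polynomial algorithms have polynomial smoothed complexity [9]. So do local max-cut on complete graphs [10] and several other PLS-complete problems [11]. Smoothed rates for convex and gradient-dominated functions are studied in [12].

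On the negative side, [13] gives a smoothed lower bound for a particular local search heuristic. The smoothed hardness of Nash equilibria [14] applies to all algorithms, but it is derived from hardness at inverse-polynomial accuracy. That route is closed for (1), because inverse-polynomial accuracy is easy.

### 1.3. Contributions of this work

1. Under Assumptions A and B below, exact SS2 points and local minimizers of (1) cannot be found in smoothed polynomial time. This holds for every efficiently samplable perturbation with $\|c\|_\infty\le d^{-\alpha}$, for any fixed $\alpha>0$.
2. The reduction preserves exponents. An algorithm with running time $\mathrm{poly}(d)\,\epsilon^{-\gamma}$ on perturbed instances solves *worst-case* local search over $B$-bit values in time about $2^{\gamma B}$. Thus perturbation cannot turn the sublinear rate of [1] into a linear rate with polynomial constants.
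3. The proof gives a way to increase the noise that a quadratic program tolerates, which can be iterated without compounding the size of the coefficients.

## 2. PROPOSED REDUCTION

### 2.1. Principles of the Proposed Reduction

Following [1], $x$ is an *$\epsilon$-SS2 point* of (1) if

$$\|x-P_{[0,1]^d}(x-\nabla F_c(x))\|\le\epsilon$$

and the principal submatrix of $H$ on $\{i:0<x_i<1\}$ is $\succeq-\epsilon I$. Every local minimizer is a 0-SS2 point.

We reduce from the PLS-complete problem ITER, which is also used in [8]. Its input is a circuit $C$ on $\{0,\dots,2^B-1\}$ with $C(0)>0$. Call $v$ a *node* if $C(v)>v$. A *solution* is a node $v$ such that $C(v)$ is not a node. Let $\mathrm{next}(v)=C(v)$ if $v$ and $C(v)$ are both nodes, and $\mathrm{next}(v)=v$ otherwise.

**Assumption A** (correlation intractability). For all polynomials $\ell,T$ there is an efficiently samplable and computable keyed hash $h:\{0,1\}^{\ell(n)}\to\{0,1\}^n$ with the following property. For every sequence of circuits $C_n$ of size at most $T(n)$, a polynomial-size adversary given a random key finds $x$ with $h(x)=C_n(x)$ only with negligible probability.

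Peikert and Shiehian [15] construct such hashes from the learning with errors assumption.

**Assumption B** (exponential time hypothesis for local search). There is $\gamma_0>0$ such that no randomized algorithm solves ITER in time $2^{\gamma_0B}\mathrm{poly}(|C|)$.

**Outline.** A *module* of height $i$ is a quadratic containing a controller and many copies of a module of height $i-1$, its *child*. It tolerates a perturbation of size $\nu$. The controller measures the perturbation on the copies and cancels it down to $\nu/M$. It then uses the copies as subroutines $M$ times. A module of height $J$ therefore advances by $M^J$ in ITER, while its Hessian entries stay below $M^{70}$.

A copy cannot compute while it is being measured. The controller therefore holds *claims* about all copies and audits only a sample, chosen by hashing the claims.

Several ingredients are borrowed:

- Combining Assumption A with list decoding follows [16], with a code in the spirit of [21].
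- The measuring gadget is modeled on the Horn matrix [18], with a support argument as in [20].
- Rewriting an unused copy of a circuit is standard in PLS reductions [19].
- Shifted rounding is used as in [22].

**Parameters.** Fix an integer $J\ge2$. Let $n\ge|C|$ be a large power of two, and let $M$ be a fixed power of $n$ with $M^J\ge2^B$. Put $\mu=M^{50}$. A superscript $-$ refers to the child.

Each height has a noise level $\nu$ and an amplitude $Y$, with $\nu=Y=1$ at height $J$. It also has a size bound $N$ and a factor $\Lambda=N^{O(1)}$, both powers of $n$. We write $X\lesssim X'$ for $X\le N^{O(1)}X'$ with an absolute exponent.

At a positive height, let $m$ be five times the number of variables of the child, and set

$$Q=8nN^-,\quad q=1/Q,\quad \rho=Q^{16J},\quad\theta=q^3\rho^{-2},\quad b=(n^2Q\theta^{-4})^2,$$

$$\nu_\ell=2\nu\rho^{-\ell},\quad K_\ell=\frac{q^{4\ell}Y}{800\nu},\quad u_\ell=K_\ell\nu_\ell^2,\quad Y_\ell=400K_\ell\nu_\ell .$$

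There are $b$ copies. Note that $u_{\ell+1}=q\theta u_\ell$. Let $R$ be least with $100m\nu_R\le\nu/M$, and put

$$\nu^-=\nu/M,\qquad Y^-=u_R/(N^8\nu^-).$$

The bound $N$ exceeds $n$, $b$, $\Lambda^-$, the number of variables, and the sum of the coefficients of the polynomial $\Pi$ in Section 2.4.

The number $M$ affects sizes only through $R=O(1)$ and through numbers of $O(\log n)$ bits. Hence the exponents of all the $N$ can be fixed first. We then choose the exponent of $M$ so large that every factor $N^{O(1)}$ below is at most $M^{1/(2J)}$.

Since $\rho^R\le M^2$, we have $q^{-4R}\le M^{1/(2J)}$. Writing $\kappa=\nu/Y$, we get $\kappa\le\kappa^-\le M^{1/J}\kappa$, and

$$1\le\kappa\le M,\quad Y/Y^-\le M^2,\quad \nu^-\lesssim\nu_R,\quad \nu YM^{-3}\le u_R\le\nu YM^{-2}.\tag{2}$$

### 2.2. Ledgers and audits

Copy $k$ has $m$ unknown values $z_{kj}\in[-\nu_0,\nu_0]$, one for each *gauge* $j$. They are estimated in rounds $\ell=0,\dots,R-1$. Round $\ell$ receives a set $S_\ell$ of *survivors* and estimates $p^\ell_{kj}$, starting from $S_0=[b]$ and $p^0=0$.

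A *ledger* $L=(\ell,p^\ell,P,\delta,\alpha)$ contains:

- a *population* $P\subseteq S_\ell$;
- *claims* $\delta_{kj}\in[-4\nu_\ell,4\nu_\ell]$, which are multiples of $\nu_{\ell+1}/8$;
- a *memo* $\alpha_{kj}\in[0,8K_\ell\nu_\ell]$ of multiples of $qK_\ell\nu_{\ell+1}/8$, with at most one nonzero entry per copy.

Identify $[b]$ with $\mathbb F^2$, where $\mathbb F$ is the field of size $\sqrt b$. Read $h(L)$ as a polynomial $\Psi$ over $\mathbb F$ of degree less than $n$. For $k=(k_1,k_2)$, let $j_k$ be the integer formed by the first $\log_2Q$ bits of $k_2\Psi(k_1)$, replaced by $0$ if it exceeds $m$. A copy $k\in P$ with $j_k\ne0$ is *audited* on gauge $j_k$. Each height has its own hash key.

Let $r_{kj}=z_{kj}-p^\ell_{kj}$, and let $\bar r_{kj}$ be its projection onto $[-4\nu_\ell,4\nu_\ell]$. Define

$$A(\delta)=K_\ell(4\nu_\ell-\delta),\qquad\psi_{kj}=\big(|\delta_{kj}-\bar r_{kj}|-\nu_{\ell+1}/2\big)_+ .$$

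Consider four tests of the pair $(k,j)$, all with values in $[-1,1]$:

$$1_{j\ne0},\qquad 1_{k\in P,\,j\ne0}\frac{A(\delta_{kj})\bar r_{kj}}{100u_\ell},\qquad 1_{k\in P,\,j\ne0}\frac{\psi_{kj}}{8\nu_\ell},\qquad 1_{j=0}\frac{\sum_{j'}\alpha_{kj'}\bar r_{kj'}}{100u_\ell(1-qm)} .$$

The ledger is *fair* for $z$ if the sum of each test over the pairs $(k,j_k)$ is within $\theta b$ of its mean. The mean is computed as if each $j_k$ took every value in $[m]$ with probability $q$, and the value $0$ otherwise.

### 2.3. The discrete protocol

A *state* $s$ consists of a payload, $R$ rounds, and a selection and a mode for each copy. It has a cost $U(s)$, which is the sum of the costs below. It gives each copy an amplitude $a_k(s)\in[0,Y]$.

**Payload.** This is a pair $(v^\circ,v)$, where either $v=v^\circ$ or $v\ge v^\circ$ is a node. At height $i\ge1$, its *progress* is $M$ if $v$ is a solution, and $\min\{M,\lfloor(v-v^\circ)/M^{i-1}\rfloor\}$ otherwise. Its cost is $-4bu_R$ times the progress. At height 0, a state is only a pair with $v=v^\circ$, and its cost is zero.

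**Rounds.** Put

$$V(L)=-200u_\ell|P|+\tfrac12qK_\ell\sum_{k\in P}\|\delta_k\|_2^2 .$$

A round has one of two types, and it gives some copies a *target*, consisting of a gauge and an amplitude.

A *normal* round holds one ledger and costs $V(L)$. Each audited copy holds a *revision* $\delta'$ of its claim $\delta=\delta_{kj_k}$, from the same grid. The revision costs

$$\tfrac12qK_\ell(\delta'^2-\delta^2)+\tfrac1{16}qK_\ell\nu_{\ell+1}|\delta'-\delta| .$$

The copy's target is gauge $j_k$ with amplitude $(1-q)A(\delta)+qA(\delta')$. We set $p^{\ell+1}=p^\ell+\delta$. The set $S_{\ell+1}$ consists of the unaudited $k\in P$ with $\|\delta_k\|_\infty\le2\nu_\ell$.

A *bridge* holds two ledgers $L,L'$, whose claims $\delta,\delta'$ differ only on entries audited in $L$. On such entries with $k\in P\cap P'$ we require $\alpha'=(1-q)A(\delta)+qA(\delta')$, and elsewhere $\alpha'=0$. The bridge costs

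$$V(L')+100u_\ell|P\triangle P'|+500\theta bu_\ell .$$

It gives two kinds of targets:

- A copy $k\in P\cap P'$ that is audited in $L$ and has $j'_k=0$ gets gauge $j_k$ with amplitude $\alpha'_{kj_k}/(1-qm)$.
- A copy audited in $L'$ gets gauge $j'_k$ with the small *probe* amplitude $\theta K_\ell\nu_\ell$.

A bridge has population $P'$ and no survivors. All later rounds must be *empty*, meaning normal with $P=\emptyset$ and zero claims and memo.

**Selections.** A copy selects either a gauge $j$ or a *job* $(o,\hat v)$. In a job, $o\in(\nu_R\mathbb Z)^m$, $\|o\|_\infty\le10\nu$, and $\hat v$ has $B$ bits. The *price* of a selection at level $\ell$ is

$$\pi^\ell_k=p^\ell_{kj}\ \text{ for a gauge},\qquad \pi^\ell_k=-\|o-p_k^\ell\|_\infty-\nu^-\ \text{ for a job}.$$

A copy has at most one target, and if it has one it *desires* the target gauge. A copy $k\in S_R$ desires the job $(o,v)$, with $o$ defined as follows.

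Take the $m+1$ grids of spacing $8(m+1)\nu_R$ that are shifted by multiples of $8\nu_R$. Choose the first grid whose midpoints are more than $2\nu_R$ away from every coordinate of $p^R_k$. One exists, because each coordinate rules out at most one grid. Let $o$ be the rounding of $p_k^R$ to this grid.

All other copies accept any selection.

**Modes.** Below, $T$ is the target amplitude of the copy, given by round $\ell$. It is zero if there is no target.

| Mode | Allowed if | Amplitude $a_k$ | Cost |
|---|---|---|---|
| idle | always | $0$ | $4\nu_\ell T$, plus $u_R$ if the selection is undesired |
| comply | the target gauge is selected | $T$ | $-T\pi_k^\ell$ |
| leave at level $\ell'<R$ | $k\in S_{\ell'}$, and any revision has $\delta'=\delta$ | $Y_{\ell'}$ | $Y_{\ell'}(4\nu_{\ell'}-\pi^{\ell'}_k)$ minus credits |
| run | $k\in S_R$, and a job is selected | $4\Lambda^-Y^-$ | $-a_k\pi^R_k-u_R$ if desired, otherwise $-a_k\pi_k^R+2u_R$ |

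A copy leaving at level $\ell'$ receives a credit from each round $\ell\ge\ell'$. The credit is $1000u_\ell$ if the copy is outside that round's population. Otherwise it is $200u_\ell$ in a normal round and $100u_\ell$ in a bridge.

**Moves.** A move that would produce an invalid state does nothing.

- **(M1)** Do nothing; or change the mode and revision of one copy; or give one idle copy its desired selection.
- **(M2)** If there is no bridge, open one at round $\ell$. Let $P'$ consist of the copies of $S_\ell$ that are not leaving at a level $\le\ell$, and let $\delta'$ be given by the revisions. Empty the later rounds. A copy keeps its mode if it is leaving at a level $\le\ell$, has a target from an earlier round, or is audited in $L$ with $j'_k=0$. All other copies become idle.
- **(M3)** Replace the bridge by the normal round with ledger $L'$ and trivial revisions. Complying copies that lose their target become idle. Other modes are kept.
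- **(M4)** Replace $v$ by $\mathrm{next}(v')$, where $v'$ is the output reported by copy $k$.
- **(M5)** Flip one bit of $v^\circ$ and set $v=v^\circ$.

A move changes a selection only if that copy has amplitude zero both before and after the move.

A *force vector* for $s$ has $f_k=z_{kj}$ when copy $k$ selects gauge $j$, and $|f_k|\le\|z_k-o\|_\infty+\nu^-$ when it selects a job. In both cases

$$f_k-\pi_k^\ell\ge-\|z_k-p_k^\ell\|_\infty.\tag{3}$$

For a move $s\to s'$, put

$$\Delta E=U(s')-U(s)+\sum_kf_k\,\big(a_k(s')-a_k(s)\big).$$

The move has *level* $\ell\le R$ if every amplitude that it changes is at most $Y_\ell$ before and after. The state is *terminal* if, for every $\ell$, no move (M1)–(M4) of level $\ell$ has $\Delta E\le-u_\ell/b$.

### 2.4. The module

A module is a function $\mathcal Q(x;a)+g^Tx$ of $x\ge0$. Here $\mathcal Q$ is a quadratic form in $(x,a)$, and the scalar $a\ge0$ is called the *port*. In Sections 2.4 and 3, $H$ denotes its Hessian in $x$.

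A pair of variables is *forbidden* if $2H_{ii'}\ge H_{ii}+H_{i'i'}$. To forbid a pair, we add a nonnegative product term that raises $H_{ii'}$ to at least $\max\{H_{ii},H_{i'i'}\}$.

Each variable has a *gear*, and all formulas below use its coordinate multiplied by its gear. A linear perturbation acts on coordinates, so its effect on a geared value is divided by the gear.

**Encoding of states.** Take a circuit that checks the validity of a state and computes, in binary, the quantities used below. The keys enter it as constants, and the set of variables does not depend on them. The all-zero string encodes a state $s_0$ with empty rounds and idle copies.

Each input or gate of this circuit is a *slot*. Its *options* $\tau$ are its consistent local assignments, and the validity output is required to be true. Two options *conflict* if they disagree on a wire. States then correspond to conflict-free choices of one option per slot.

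A nonnegative computed quantity has the form $X(s)=\sum_{\tau\in s}X_\tau$ with $X_\tau\ge0$. All amplitudes, even after division by $4\Lambda^-$, are multiples of a common unit of size at least $YM^{-2}$.

**Registers.** Each move has two *registers*. Register $i\ge1$ has a *throughput* $t_i$ and a *flow* $x_{i\tau}$ for each option, all of gear $M^4$. Conflicting flows in the same register are forbidden.

There is also a spare register consisting of a throughput $t_0$ of gear $M^4$, and a *root* $x_0$ of gear 1. Write

$$\langle X\rangle=Y^{-1}\sum_{i\ge1}\sum_\tau X_\tau x_{i\tau}.$$

**Followers.** For each quantity $X$ in the following list there is a variable $y_X$.

- *Commands* $y_{kj}$ have gear $M^4$. For $j\ge1$, $X=a_k$ if gauge $j$ is selected. For $j=0$, $X=a_k/(4\Lambda^-)$ if a job is selected. Otherwise $X=0$. Distinct commands of one copy are forbidden.
- *Input dials* have gear 1, and $X$ is $Y$ times a bit of $v^\circ$.
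- *Output dials* have gear 1, and $X$ is $YM^{-4}$ times a bit of $v$.
- The *cost dial* has gear 1 and linear term $\Omega y_X$, and $X=\tilde U/\Omega$.

Put $\omega_0=2\Lambda^-\nu$. To obtain $\tilde U$ from $U$, subtract $a_k\sum_{i\in e_j}(g_i^-+2\omega_0)$ for each copy selecting a gauge $j$, with $e_j$ as defined below. Then add a constant so that $\nu Y\le\tilde U\le U_{\max}\lesssim\nu Y$.

For the cost dial only, $\langle X\rangle$ also includes $2U_{\max}t_0/(\Omega Y)$. Thus the spare register acts as a state with zero amplitudes and cost $2U_{\max}$.

**Springs.** The form $\mathcal Q$ contains

$$\frac\mu2\Big[(a-x_0)^2+\Big(x_0-\sum_{i\ge0}t_i\Big)^2+\sum_{i\ge1}\sum_{\text{slots}}\Big(t_i-\sum_{\tau\in\text{slot}}x_{i\tau}\Big)^2+\sum_X(\langle X\rangle-y_X)^2\Big].\tag{4}$$

**Copies.** A copy $\xi$ consists of the coordinates $x^-$ of a child and four *dummies* for each of them. Each child coordinate forms a five-cycle with its dummies. The $m$ edges $e_1,\dots,e_m$ of these cycles are the gauges.

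Let $h_i$ and $h_j$ denote the diagonal entry of $H^-$ at the child coordinate of the cycle containing variable $i$ or edge $e_j$. The copy contributes

$$\begin{aligned}W(\xi;y)={}&\mathcal Q^-(x^-;y_0)+\sum_{i\text{ dummy}}\Big[\frac{h_i}2\xi_i^2+\frac\mu2\Big(\xi_i-\sum_{j:\,i\in e_j}y_j\Big)^2+2\mu y_0\xi_i\Big]\\&-\sum_{j=1}^m h_j\prod_{i\in e_j}\xi_i+2\mu\sum_{j=1}^m y_j\sum_{i\notin e_j}\xi_i ,\end{aligned}\tag{5}$$

together with terms forbidding every non-edge of the copy that contains a dummy. Its linear term is $(g^--\omega_0\mathbf 1)^T\xi$, where $g^-=0$ on dummies.

A vector on a five-cycle is determined by its five edge sums, and its sup norm is at most $5/2$ times theirs. Let $\hat w(o)$ be the vector whose edge sums are $o$.

**Bits.** A *bit* has two *rails* $\beta^0,\beta^1$ of gear $M^9$ and a *supply* $\sigma$ of gear $M$. It contributes

$$\tfrac\mu2(\sigma-\beta^0-\beta^1)^2+\varphi\big(\sigma^2/(2Y)-\sigma\big).$$

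We use the strengths

$$\eta=\nu M^{-8},\quad\Gamma=N^{c_1}\nu,\quad\varphi=N^{c_2}\nu,\quad\Omega=M\varphi,\quad\Lambda=N^{c_3},$$

where $c_1,c_2,c_3$ are large absolute constants chosen in this order. There are four kinds of bits.

*Readers.* Each bit $X$ of the state has a reader, with the term $\eta(\beta^1+4\beta^0\langle X\rangle)$. Each output dial $y$ of each child has a reader, with $\langle X\rangle$ replaced by $M^4y/Y^-$.

*Evaluator.* Take a circuit with $T$ gates whose inputs are the readers. For each register $i\ge1$ and option $\tau$, it has an identity gate that equals 1 exactly when $\tau$ is absent from the result of that register's move. Introduce a bit $\chi_{l\tau}$ for each option $\tau$ of each gate $l$ of this circuit. With $Z_l=\sum_\tau\chi_{l\tau}$ and $Z_0=1$, let

$$\Pi=20T\cdot\#\{\text{conflicts}\}+\sum_{l=1}^T2(T-l+1)Z_l(1-Z_{l-1})-\sum_{l=1}^TZ_l .$$

Conflicts are counted between chosen options, and between a chosen option and an input. Up to a constant, $\Pi$ is a quadratic with nonnegative coefficients in the literals. We add $\eta N^{-3}Y\,\Pi$, with each literal replaced by its rail divided by $Y$.

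*Closers.* Each flow $x_{i\tau}$ has a closer. If $\hat\beta$ is the corresponding output bit of the evaluator, its term is

$$\big[\eta N^{-6}(\beta^0\hat\beta^1+\beta^1\hat\beta^0)+\Gamma\beta^1x_{i\tau}\big]/Y.$$

*Buffers.* A buffer of copy $k$ has a value prescribed by the selection of that copy. Its term is $\beta^0\langle X^1\rangle+\beta^1\langle X^0\rangle$, where

$$X^\iota=1_{\{\text{prescribed value}=\iota\}}\Big(\frac{u_R}{N^4Y}+\Gamma\,1_{a_k>0}\Big).$$

Buffers act on the copy in two ways.

- Each command has a buffer, prescribed to be 1 exactly when that command is not the selected one. It adds $\Gamma\beta^1y_{kj}/Y$.
- Each variable $\xi_i$ has its own buffers, holding the binary digits of an *offset* in $[0,3\omega_0]$. A digit of weight $\omega$ adds $\omega\beta^1\xi_i/Y$.

For a gauge, all offsets are $3\omega_0$. For a job $(o,\hat v)$, the offset is $3\omega_0$ on dummies and $\omega_0-\hat w(o)_i$ on child coordinates. On the child's input dials we further add $\nu^-/2$ or $-\nu^-/2$, according as the bit of $\hat v$ is 0 or 1.

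This completes the module. All couplings between a bit and other variables are nonnegative. By induction on the height,

$$H_{ii}\ge\mu,\qquad |H_{ii'}|\le M^{70},\qquad\|g\|_\infty\le\Lambda M\nu.\tag{6}$$

Indeed, a parent never rescales its child's coefficients. In particular, $\|g^-\|_\infty\le\omega_0/2$.

## 3. HARDNESS ANALYSIS

Lemmas 1 and 2 analyze the discrete protocol. Lemmas 3–6 show that SS2 points of the module are terminal states of that protocol. Throughout, $n$ is sufficiently large.

**Lemma 1.** *Under Assumption A, fix $z$ independently of the key. A polynomial-size adversary finds a ledger that is unfair for $z$ only with negligible probability.*

*Proof.* Fix one test. Given a ledger, a circuit with $z$ built in computes a version $\phi(k,\cdot)\in[-1,1]$ of the test to accuracy $\theta/8$, as a function of the $Q$-ary symbol. If the ledger fails the test, the average of $\phi$ deviates from its mean by more than $\theta/2$.

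Fix $k_1$. For $y\in\mathbb F$, let $d_y$ be the deviation of the average over $k_2$ when $\Psi(k_1)=y$. Then $d_y=\mathbb E[\phi X_y]$ for uniform $(k_2,\varsigma)$, where

$$X_y=Q\,1\{\varsigma\text{ is the prefix of }k_2y\}-1.$$

The $X_y$ are orthogonal and have squared norm $Q-1$, so $\sum_yd_y^2\le Q$. Hence at most $16Q/\theta^2$ values $y$ have $|d_y|>\theta/4$. Let $\mathcal P$ be the set of these pairs $(k_1,y)$.

Since $|d_y|\le2$, a failing polynomial passes through at least $\theta|\mathbb F|/8>2\sqrt{n|\mathcal P|}$ points of $\mathcal P$. Sudan's algorithm [17] lists, in polynomial time, all polynomials of degree less than $n$ passing through more than $2\sqrt{n|\mathcal P|}$ of the given points.

Thus $h(L)$ is one of polynomially many values computed from $L$ by circuits of fixed polynomial size. Apply Assumption A to each of these circuits. ∎

**Lemma 2.** *Let $s$ be terminal, and suppose that all ledgers in $s$ and in the results of its moves are fair. Then some copy $k$ runs its desired job $(o,v)$. Moreover, $o$ is the rounding of $z_k$ to one of the $m+1$ grids, and $\|o-z_k\|_\infty\le5m\nu_R$.*

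*Proof.* The *value* of a copy is its mode cost, plus its revision cost, plus $f_ka_k$. Within round $\ell$, write $u=u_\ell$, $K=K_\ell$ and $\nu'=\nu_{\ell+1}$.

*Step 1: single copies.* An idle copy has its desired selection, since otherwise (M1) gains $u_R$.

Consider a copy that has a target $T\le16K\nu_\ell$ and is not leaving. Put $\tilde r=r$ if it complies and $\tilde r=4\nu_\ell$ if it is idle, where $r$ refers to the target gauge. Apart from its revision, its value is $T\tilde r$.

If it complies and $r<-4\nu_\ell$, leaving at level $\ell$ gives value at most

$$Y_\ell(r+4\nu_\ell)-100u\le Tr-36u .$$

Its current value is at least $Tr-8u$, so this is impossible. Comparing the idle and complying modes now gives

$$T|\tilde r-\bar r|\le u/b.\tag{7}$$

In a normal round we also have

$$|\delta'-\bar r|\le\nu'/2.\tag{8}$$

Indeed, $A(\delta')\bar r+K\delta'^2/2$ equals $K(\delta'-\bar r)^2/2$ plus a term independent of $\delta'$. If (8) fails, move $\delta'$ to the grid point nearest $\bar r$ and take the better of the two modes. This gains at least $qK\nu'^2/16-u/b>u/b$.

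Finally, a copy with $\|z_k-p^\ell_k\|_\infty\le\nu_\ell$ does not leave at level $\ell$. By (3), its value would be at least $1200u-1001u$, whereas idling costs at most $65u$.

*Step 2: there is no bridge.* Suppose round $\ell$ is a bridge. Put

$$\Sigma(L)=\sum_{\text{audited}}A(\delta)\bar r,\qquad I(L)=q\sum_{k\in P}\sum_jA(\delta_{kj})\bar r_{kj}.$$

The definition of $\alpha'$ gives

$$\Big|\sum\alpha'\bar r-\Sigma(L)-I(L')+I(L)\Big|\le64u|P\triangle P'| .$$

Let $\Sigma_0$ be the sum of $T\bar r$ over the bridge's targets other than probes. Apply the second test to $L$ and $L'$, and the fourth test to $L'$. This yields

$$\Sigma(L')-\Sigma_0\le300\theta bu+64u|P\triangle P'|.$$

Now apply (M3). By (7), each probed copy that is not leaving has $|\tilde r-\bar r|\le\nu_\ell/(\theta b)$. So the values of the copies that are not leaving increase in total by at most

$$\Sigma(L')-\Sigma_0+64u\cdot\#\{\text{leaving copies in }P'\}+10\theta bu.$$

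Each leaving copy in $P'$ gains $100u$ in credit. The cost of the round falls by $100u|P\triangle P'|+500\theta bu$. Hence $\Delta E\le-100\theta bu$, a contradiction.

*Step 3: later rounds are cheap to cancel.* Let $k\in S_{\ell+1}$ not be leaving at a level $\le\ell$. Then $a_k\le Y_{\ell+1}$, and its value is at least

$$a_k(f_k-\pi_k^{\ell+1})-O(u_{\ell+1}).$$

Also $|\pi_k^{\ell+1}-\pi_k^\ell|\le2\nu_\ell$. If $f_k-\pi^\ell_k<-4\nu_\ell$, leaving at level $\ell$ would gain at least $100u-6\nu_\ell Y_{\ell+1}-O(u_{\ell+1})>u$. Together with (3), this shows

$$f_k-\pi_k^{\ell+1}\ge-\min\{6\nu_\ell,\|r_k-\delta_k\|_\infty\}\ge-3\|\bar r_k-\delta_k\|_\infty .$$

The last inequality uses $\|\delta_k\|_\infty\le2\nu_\ell$. Thus the value of the copy is at least $-3Y_{\ell+1}\sum_j\psi_{kj}-O(u_{\ell+1})$.

*Step 4: most claims are accurate.* Put $\Psi_0=\sum_{k\in P}\sum_j\psi_{kj}$, and apply (M2) at round $\ell$. The changes are as follows.

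- Each copy in $P\setminus P'$ raises the round's cost by at most $300u$ and gains $800u$ in credit.
- Each copy in $P'\setminus P$ lowers the round's cost by at least $92u$.
- The quadratic parts of the revision costs pass into $V(L')$, and their other parts disappear.
- The sum of $T\tilde r$ over this round's targets rises by $O(\theta bu)$, by (7) and the fourth test for $L'$.
- Emptying the later rounds costs at most $3Y_{\ell+1}\Psi_0+O(\theta bu)$, by Step 3.

Therefore

$$\Delta E\le-90u|P\triangle P'|-\tfrac1{16}qK\nu'\sum|\delta'-\delta|+3Y_{\ell+1}\Psi_0+O(\theta bu).$$

By (8) and the third test,

$$\sum|\delta'-\delta|\ge q\Psi_0-8\nu_\ell\big(|P\setminus P'|+\theta b\big).$$

Since $3Y_{\ell+1}=1200q^4K\nu'$, we obtain

$$\Delta E\le-80u|P\triangle P'|-\tfrac1{32}q^2K\nu'\Psi_0+O(\theta bu).$$

As $s$ is terminal, $|P\triangle P'|=O(\theta b)$ and $\Psi_0=O(qb\nu')$. In particular, only $O(qb)$ copies of $P$ have $\|\delta_k-\bar r_k\|_\infty>\nu'$.

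*Step 5: a good copy runs.* Let $G_\ell$ be the set of $k\in S_\ell$ with $\|z_k-p_k^{\ell'}\|_\infty\le\nu_{\ell'}$ for all $\ell'\le\ell$. Then $G_0=[b]$, and Step 1 gives $G_\ell\subseteq P'$.

The first test bounds the number of audited copies by $(qm+\theta)b$. With Step 4, this gives $|G_{\ell+1}|\ge|G_\ell|-o(b)$. Since $R=O(1)$, there is a copy $k\in G_R$.

This copy is not leaving, by Step 1. If it ran an undesired job, idling would gain at least $u_R/2$, by (3). If it were idle, it would have its desired job, for which $f_k-\pi^R_k\le3\nu^-$. Running would then gain at least $u_R/2$.

So it runs its desired job. Since $\|z_k-p_k^R\|_\infty\le\nu_R$, the two vectors have the same rounding to the chosen grid. ∎

**Lemma 3.** *Fix the inputs of the evaluator. Unless $\chi$ encodes the correct computation, some single flip of $\chi$ decreases $\Pi$ by at least 1.*

*Proof.* A flip changes the last two sums in $\Pi$ by at most $17T$. So removing a conflicting option is an improvement. Assume now that there is no conflict, so that every $Z_l\le1$.

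If $Z_l=1$ and $Z_{l-1}=0$, removing the option at gate $l$ changes $\Pi$ by at most $-2(T-l+1)+2(T-l)+1=-1$. Otherwise the chosen options form a prefix of the gates, and they are correct by induction. If the prefix is proper, adding the next correct option gains 1. ∎

Call $x\ge0$ *stable* for a given port and linear term if it satisfies the KKT conditions and the principal submatrix of $H$ on its support is $\succeq M^{-1}I$.

The support of a stable point contains no forbidden pair, as one sees by testing the difference of two coordinate vectors. In particular, each copy has at most one positive command. The support $S$ of a copy either contains no dummy or lies within one edge.

**Lemma 4.** *At a KKT point with no forbidden pair in its support, consider a copy whose commands vanish except possibly $y=y_j$. Let $l\ge-\omega\mathbf 1$ be its total linear term, including the terms from bits, and put $F=\partial W/\partial y_j$.*

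*(a) If $S$ contains a dummy, then $F\ge-5\omega$ and $\|\xi\|_1=O(y+\omega/\mu)$.*

*(b) If $j=0$ and $S$ contains a dummy, then $\mu y<-\sum_{i\in S}l_i$.*

*(c) If $j\ge1$, then $F\ge-2\omega$. If $S=e_j$, then $F=\sum_{i\in e_j}l_i$. Otherwise $\mu y\le2F+6\omega$.*

*(d) If $j\ge1$, $l>0$ and the point is stable, then $F\le\sum_{i\in e_j}l_i$.*

*Proof.* Suppose $S$ contains a dummy, and add the KKT equations over $S$. The terms in $h$ have a nonnegative sum, which is zero if $|S|=2$.

If $j=0$, or if $j\ge1$ and $S\not\subseteq e_j$, the command pulls at most one variable of $S$ with force $\mu y$. It pushes another back with force $2\mu y$. Hence

$$\mu y+\mu\sum_{i\text{ dummy}}\xi_i\le-\sum_{i\in S}l_i\le2\omega.\tag{9}$$

This proves (b). If $S\subseteq e_j$, the same sum bounds the dummies by $2y+2\omega/\mu$. A child coordinate in $S$ exceeds its dummy by at most $y+\omega/\mu$, by its own KKT equation and $h\ge\mu$. This gives the norm bound in (a).

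For $j=0$ we have $F\ge\mu(y-x^-_0)$, and the force bound in (a) follows. For $j\ge1$,

$$F=\mu\sum_{i\in e_j\text{ dummy}}(y-\xi_i)+2\mu\sum_{i\notin e_j}\xi_i .$$

There are four cases.

- If $S=e_j$, the summed equation is $F=\sum_{i\in e_j}l_i$.
- If $S$ has no dummy, then $F\ge\mu y$.
- If $S$ is a single dummy of $e_j$, then $(h+\mu)\xi_i=\mu y-l_i$, so $F\ge\mu y/2-\omega$.
- Otherwise (9) applies.

This proves (c) and completes (a).

For (d), inequality (9) is impossible when $l>0$. A nonempty support without dummies is also impossible, because the KKT equations would give $(x^-)^TH^-x^-<0$. Thus $S\subseteq e_j$, and adding the two KKT inequalities on $e_j$ proves (d). ∎

Let $f$, $\lambda$, $\lambda_{i,\text{slot}}$ and $f_X$ be $\mu$ times the four kinds of differences in (4). We call them the *spring forces*. Put $C_\tau=Y^{-1}\sum_Xf_XX_\tau$. For the linear term $g+w$, the KKT conditions include

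$$\begin{aligned}f&\le\lambda+w&&(x_0),\\ \lambda&\le\textstyle\sum_{\text{slots}}\lambda_{i,\text{slot}}+w&&(t_i),\\ \lambda&\le 2U_{\max}f_{\rm cost}/(\Omega Y)+w&&(t_0),\\ \lambda_{i,\text{slot}}&\le C_\tau+\vartheta+w&&(x_{i\tau}),\\ f_X&\le F_X+\vartheta+w&&(y_X).\end{aligned}\tag{10}$$

In each line, $w$ is the relevant entry divided by the gear, and $\vartheta\ge0$ comes from bits and forbidden pairs. The load $F_X$ is $\partial W/\partial y$ for a command, $\Omega$ for the cost dial, and zero for the other dials.

Equality holds when the named variable is positive, and then its forbidden-pair terms vanish. A spring force is nonnegative when all the variables that it pushes are zero.

The next lemma controls a module under perturbations of *any* size. It is needed for copies whose claims are wrong.

**Lemma 5.** *Let $x$ be stable for port $a$ and linear term $g+w$, and let $\omega\ge\nu$.*

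*(a) If $w\ge-\omega\mathbf1$, then every spring force is at least $-\Lambda\omega$, and*

$$\|x\|_1\le\Lambda\big(a+Y/M+\omega/(\kappa M^2)\big).$$

*This part needs only the KKT conditions and the absence of forbidden pairs.*

*(b) If $\|w\|_\infty\le\omega$, then $f\le\Lambda\omega$, and every spring force is at most $\Lambda M^2\omega$. Moreover, some $\hat x$ supported within the support of $x$ has $\mathcal Q(\hat x;a)\le\Lambda M^4\omega^2/\mu$.*

*Proof.* We use induction on the height, and recall that $\Lambda^-\le N$.

(a) The linear terms on each copy are at least $-\omega-2\omega_0$. By Lemma 4 and the induction hypothesis, a positive command has $-F_X\lesssim\omega$. Reading (10) from the bottom up shows that the negative part of every spring force is $\lesssim\omega$.

Consequently the root, throughputs, flows and followers are all $\lesssim a+\omega/\mu$.

Since couplings to rails are nonnegative, the KKT equations of a bit bound its supply and rails by $Y(1+3\omega/(M\varphi))$. Their gears are at least $M$. So their coordinates are $\lesssim Y/M+\omega/(\kappa M^2)$.

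The copies are bounded by Lemma 4(a) or by induction, using $Y^-\le Y$ and $\kappa^-\ge\kappa$.

(b) We have $f_{\rm cost}\le\Omega+\omega$. The inequalities for $t_0$ and $x_0$ then give $\lambda,f\lesssim\omega$.

If a slot force is positive, then $t_i>0$. The equation for $t_i$ and part (a) show that this force is $\lesssim\omega$.

If a command force is positive, some flow with $X_\tau\ge YM^{-2}$ is positive. The equation for that flow gives $f_X\lesssim M^2\omega$. Dial forces are bounded directly by (10).

To define $\hat x$, keep the variables in (4) and set this module's bits to zero. The springs then contribute $\lesssim M^4\omega^2/\mu$. For a copy with no positive command, put $\hat\xi=0$. For a copy with a positive command $y=y_j$, there are three cases.

- If $j\ge1$ and $S=e_j$, take $\hat\xi=y\mathbf 1_{e_j}$, for which $W=0$.
- If $j=0$ and $S$ has no dummy, use induction. The bound on rails shows that the child's perturbation is $\lesssim\omega$.
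- Otherwise take $\hat\xi=0$. Lemma 4(b,c) gives $\mu y\lesssim M^2\omega$, and $W(0;y)\le\mu y^2$.

In every case $W(\hat\xi;y)\lesssim M^4\omega^2/\mu$. ∎

The lower bounds on spring forces and the upper bound on $\lambda$ in this proof do not depend on $c_1,c_2,c_3$.

Call $(w,D)$ *admissible with input $v^\circ$* if:

- $\|w\|_\infty\le\nu$;
- $D$ is diagonal with entries in $[0,\kappa\Lambda^{-2}]$;
- on each input dial, $w\ge\nu/4$ if the corresponding bit of $v^\circ$ is 0, and $w\le-\nu/4$ if it is 1.

Let $z_{kj}$ be the sum of $w$ over edge $e_j$ of copy $k$.

**Lemma 6.** *Let $(w,D)$ be admissible with input $v^\circ$. Let $x$ be stable for a port with $|a/Y-1|\le1/2$ and the linear term $g+w-Dx+e$. Assume $|e_i|\le\nu$ on the module's own output dials, and $|e_i|\le\zeta\le\nu M^{-2}$ elsewhere.*

*(i) All throughputs but one are below $YM^{-9}$. The remaining register holds a state $s$ with input $v^\circ$. At positive height, $s$ is terminal for $z$ and some force vector, with (M4) using the values held by the readers.*

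*(ii) Suppose copy $k$ runs a job $(o,\hat v)$ with $\|o-z_k\|_\infty\le5m\nu_R$. Then its child is stable for a port with $|a^-/Y^--a/Y|\le1/M$ and a linear term of the same form, with error $2\zeta$. The pair $(w^-,D^-)$ is admissible with input $\hat v$, and it depends only on $(w,D,k,o,\hat v)$.*

*Proof.* Apply Lemma 5(a) with $\omega=2\nu+\|D\|\|x\|_1$. This gives $\|x\|_1=O(\Lambda Y)$, and hence $\|Dx\|_\infty=O(\nu/\Lambda)$. So Lemma 5 applies with $\omega=3\nu$. Every difference in (4) is then at most $YM^{-46}$ in absolute value.

*Step 1: one main register.* Suppose two registers have throughput at least $YM^{-9}$. In each of them, every slot has a positive flow, and there are no conflicts. So they hold states $s,s'$, one of which may be the spare state.

Every follower whose quantity is positive in either state is positive. Such a command is at least $YM^{-11}/2$.

Define a direction $\Delta x$ as follows:

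- Add $Y$ to the throughput and positive flows of the first register, and subtract $Y$ from those of the second.
- Change each follower by $X(s)-X(s')$.
- If a command $y$ changes by $\Delta y$, change its copy by $(\Delta y/y)\hat\xi$, with $\hat\xi$ from the proof of Lemma 5(b).

This direction lies in the support of $x$. It leaves the differences in (4) and this module's bits fixed. By homogeneity,

$$\Delta x^TH\Delta x\lesssim M^{22}\cdot M^4\nu^2/\mu\le M^{-22}Y^2 .$$

But $\|\Delta x\|^2\ge Y^2M^{-8}$, contradicting stability. So a single *main* register carries almost all of $a$.

*Step 2: the bits compute.* The two rails of a bit form a forbidden pair. Consider the forces on them from couplings, linear terms and the perturbation. Let $p$ be the smaller force, and suppose $|p|\le\varphi/4$.

The KKT conditions show that exactly one rail is positive, and that it feels the force $p$. If $w_\sigma$ is the geared perturbation on the supply, its value is

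$$\beta=Y\big(1-(p+w_\sigma)/\varphi\big)-p/\mu,\qquad|w_\sigma|\le3\nu/M.\tag{11}$$

For readers, evaluator bits and closers, this is $Y(1\pm M^{-1})$. Their force scales are $\eta$, $\eta N^{-3}$ and $\eta N^{-6}$. Each scale dominates the total reaction from the next one, and all dominate the perturbation $3\nu M^{-9}$ on rails.

Thus the state readers hold the main register's state $s$, or $s_0$ if the spare register is main. By Lemma 3, the evaluator is correct. In a register that is not main, the flows are below $2YM^{-9}$, so its closers follow the evaluator.

*Step 3: the other registers hold the moves.* Let register $i\ge1$ not be main, and let $s'$ be the result of its move.

Suppose an option outside $s'$ has positive flow. Then its slot force is at least $\Gamma/2$, so $t_i>0$, and (10) gives $\lambda\ge\Gamma/4$. For large $c_1$ this contradicts the upper bound on $\lambda$.

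Hence all flow in this register lies on $s'$. The options of $s'$ feel no force from closers or conflicts. Adding (10) along $s'$ gives

$$\lambda Y\le\sum_Xf_XX(s')+\mathcal B(s')+N^{O(1)}\nu YM^{-4},\tag{12}$$

where $\mathcal B(s')=\sum_{\text{buffers}}\big(\beta^0X^1(s')+\beta^1X^0(s')\big)$. Every move has a register that is not main, so (12) holds for all moves.

The cost dial is positive, so $|f_{\rm cost}-\Omega|\le3\nu$. If the spare register were main, we would have $\lambda Y=(2-o(1))U_{\max}$. This contradicts (12) for $s'=s_0$. So the main register is an ordinary one, and its equations give

$$\lambda Y\ge\sum_Xf_XX(s)-N^{O(1)}\nu YM^{-4}.\tag{13}$$

*Step 4: the buffers follow $s$.* By Step 3, only selected commands have $\langle X\rangle>0$. Any other command is at most $YM^{-46}$.

Suppose $a_k(s)>0$. Then all moves preserve the selection of copy $k$. The wrong rail of each of its buffers feels a force of at least $\Gamma/3$. The prescribed rail feels no force from flows, and a force $\lesssim\nu$ from the copy.

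Suppose $a_k(s)=0$. Then Lemmas 4(a) and 5(a) give $\|\xi_k\|_1=O\big((\Lambda^-)^2Y^-/M\big)$. The force on the prescribed rail is therefore $O(u_R/(N^5Y))$. The wrong rail feels at least $u_R/(3N^4Y)$.

In both cases the buffers take their prescribed values. Hence $\mathcal B(s')\le2u_R/N^3$ for every move. Each unselected command feels a force of about $\Gamma$ from its buffer, and so it is exactly zero.

*Step 5: forces on the copies.* By (11), the total linear term on copy $k$ is

$$g^--\omega_0\mathbf1+\text{offsets}+w_k,$$

up to an error of sup norm

$$\epsilon_k\lesssim(\nu/\varphi)\big(\nu/M+\kappa a_k(s)\big).\tag{14}$$

This includes $D\xi_k$, $e$, and the forces $\lesssim\nu M^{-2}$ from readers. The implied exponent does not depend on $c_2$.

If gauge $j$ is selected, the linear term is positive. By Lemma 4(c,d), the command force is at most

$$z_{kj}+\sum_{i\in e_j}(g_i^-+2\omega_0)+O(\epsilon_k),$$

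with equality up to $O(\epsilon_k)$ when $a_k(s)>0$.

If a job is selected, the linear term exceeds $\omega_0$ on dummies and $-\omega_0$ elsewhere. By Lemma 4(b), no dummy is positive. The child's perturbation is at most $\frac52\|z_k-o\|_\infty+\nu^-/2+\epsilon_k$. Lemma 5 then gives

$$|F|/(4\Lambda^-)\le\|z_k-o\|_\infty+\nu^-+\epsilon_k.$$

Define $f_k$ by projecting $F/(4\Lambda^-)$ onto the interval allowed for a force vector.

*Step 6: $s$ is terminal.* Subtract (13) from (12) for a move (M1)–(M4) of level $\ell$. The input dials cancel, and the output dials contribute $\lesssim\nu YM^{-4}$. The known part of each gauge force cancels the adjustment in $\tilde U$. An upper bound on the force is enough when $a_k(s)=0$, because that amplitude can only increase.

By (2), the errors (14) and the relative error $3\nu/\Omega$ of the cost dial contribute $\lesssim(\nu/\varphi)u_\ell$. Hence

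$$(1+o(1))\,\Delta E\ge-N^{O(1)}\big((\nu/\varphi)u_\ell+\nu YM^{-4}\big)-2u_R/N^3 .$$

For large $c_2$, this gives $\Delta E>-u_\ell/b$.

If an input bit of $s$ were wrong, (M5) would gain at least $\nu Y/5$ on its dial. It would cost at most $7Mbu_R=o(\nu Y)$, and nothing at height 0. This contradicts (12) and (13), and proves (i).

*Step 7: the child.* The child's port is its command, which equals $(a/Y)Y^-$ up to an error $\lesssim YM^{-9}$. No dummy is positive, so the child inherits stability.

By Step 4, a positive rail of an offset buffer of this copy feels no force from flows. Its rail and supply therefore solve a nonsingular $2\times2$ linear system. This system involves only their own entries of $w,D,e$ and the one coordinate $\xi_i$ on which the buffer acts.

Substituting its solution gives the child a linear term $g^-+w^--D^-x^-+e^-$, where $(w^-,D^-)$ depends only on the stated data. By (11),

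$$0\le D_{ii}^--D_{ii}\lesssim\kappa\nu/\varphi .$$

Apart from the input offsets $\pm\nu^-/2$, the entries of $w^-$ are at most

$$\tfrac52\cdot5m\nu_R+o(\nu^-)\le\nu^-/4$$

in absolute value. So the pair is admissible.

The contribution of $e$ to $e^-$ is at most $2\zeta$. The readers add $o(\nu^-)$, and only on the child's output dials. ∎

**Theorem 1.** *(Smoothed hardness) Let Assumption A hold. Fix $\alpha\in(0,1]$ and $C_0,\gamma\ge0$. Let $c$ have any polynomial-time samplable distribution with $\|c\|_\infty\le d^{-\alpha}$. Suppose an algorithm finds an $\epsilon$-SS2 point of (1), for every $(H,g)$ with $O(\log d)$-bit entries, in time $O(d^{C_0}\epsilon^{-\gamma})$ and with probability at least $1/2$ over $c$ and its own randomness. Then, for every $\gamma'>\gamma$, ITER can be solved in randomized time*

$$2^{\gamma'B}\,\mathrm{poly}(|C|).$$

*Under Assumption B it follows that $\gamma\ge\gamma_0$. In particular, no algorithm finds an exact SS2 point or a local minimizer of (1) in time $\mathrm{poly}(d)$, or an $\epsilon$-SS2 point in time $\mathrm{poly}(d,\log(1/\epsilon))$.*

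*Proof.* *The instance.* Choose the least sufficiently large $n$ allowed in Section 2.1, and draw the hash keys. Take the module of height $J$ and one more variable $x'$. On the box with sides $[0,2M]$, consider

$$\mathcal Q(x;1)+g^Tx+\tfrac12\sum_{\text{input dials}}y_X-\frac{\|x\|^2}M+\frac{M^{80}}2(\mathbf 1^Tx+x'-M)^2.\tag{15}$$

Rescale to the unit box and divide by $M^{90}$. Add unused variables until $d=\lceil M^{90/\alpha}\rceil$. By (6), the result is an instance of (1). Draw $c$, and run the algorithm with $\epsilon=M^{-J-100}$.

*From its output to a stable point.* Suppose the algorithm succeeds. Set to its bound each coordinate whose projected gradient step lands on a bound. This moves the point by at most $\epsilon$ and creates no new free variables. The new point is an exact KKT point after changing each entry of $c$ by at most $2\epsilon$.

Return to the scale of (15). The perturbation is now at most $1/(2M)$ per coordinate, and the additional error is at most $M^{-J-11}$.

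No upper bound is active, since the last term of (15) would make that partial derivative positive. The support has no forbidden pair, because the direction that tests such a pair preserves $\mathbf 1^Tx$.

The KKT condition for $x'$ shows that $M^{80}(\mathbf 1^Tx+x'-M)\ge-1/M$. So Lemma 5(a) applies with $\omega=1+2\|x\|_1/M$, and gives $\|x\|_1=O(\Lambda)$. It follows that $x'>0$.

Eliminating $x'$ shows that $x$ satisfies the hypotheses of Lemma 6, with port 1, input 0, $D=2I/M$ and $\zeta=M^{-J-10}$. The vector $w$ depends only on $c$.

*Fairness.* Start from this pair $(w,D)$, and repeatedly form the pairs $(w^-,D^-)$ of Lemma 6(ii). Do so for every copy $k$, each of the $m+1$ roundings of $z_k$, and every $\hat v$. Since $J$ is constant and $2^B\le M^J$, this gives polynomially many pairs. They are independent of the keys.

From the output, decode the state in the register of largest throughput of every module, whenever it is valid. Compute the results of all its moves. The whole procedure takes time polynomial in $n$.

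By Lemma 1 and a union bound, all ledgers so obtained are fair for all listed pairs of their height, except with negligible probability. This bound is uniform over $C$ and $c$, since the adversary in Assumption A is nonuniform. Assume that fairness holds.

*Induction.* Consider a module of height $i$ reached from the top by applications of Lemma 6(ii), with a listed pair and a node $v^\circ$ as input. Its port ratio is within $J/M$ of 1, and its error is at most $2^J\zeta$. So Lemma 6 applies to it. We claim that its output $v\ge v^\circ$ is a node, and that either $v$ is a solution or

$$v\ge v^\circ+M^i-1.$$

At height 0 this is immediate. At height $i\ge1$, Lemmas 6(i) and 2 provide a copy that runs the job $(o,v)$. By Lemma 6(ii), the induction hypothesis applies to its child.

Each output dial of that child, divided by $Y^-M^{-4}$, is within $o(1)$ of the corresponding output bit. So the readers report the child's output $v'$ correctly. Then $\mathrm{next}(v')$ is a solution, or a node of value at least $v+M^{i-1}$.

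If the progress were less than $M$, move (M4) would gain at least $4bu_R$. It would cost at most $3bu_R$ through the change of desired jobs. This contradicts terminality. So the progress is $M$, which proves the claim.

At height $J$ the input is 0, and no node is as large as $M^J-1\ge2^B-1$. Hence the output is a solution. It can be checked, so a constant number of repetitions suffices.

*Running time.* The total time is $M^{\gamma J+O(1)}$, where the $O(1)$ depends on $\alpha$, $C_0$, $\gamma$ and the sampler, but not on $J$. For fixed $J$,

$$M=O\big(\max\{2^{B/J},\mathrm{poly}(|C|)\}\big).$$

Taking $J$ large enough gives the stated bound. ∎

*Remark 1.* The theorem covers Gaussian noise of standard deviation $d^{-2\alpha}$, given to polynomially many bits. Its sup norm exceeds $d^{-\alpha}$ only with negligible probability.

*Remark 2.* There is no conflict with the rates in [1, 2, 5]. They are polynomial in $1/\epsilon$, and the reduction uses $\epsilon=M^{-J-100}$ with $J$ arbitrarily large.

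## 4. ILLUSTRATIVE EXAMPLE

This section isolates the step that keeps the coefficients bounded. Suppose a variable $\xi_0\ge0$ has a very large curvature $h$, and the controller must measure the noise $w_0$ acting on it.

**Case 1: Direct measurement.** Displacing $\xi_0$ by $y$ requires a force $hy$. The controller's variables are much smaller than $y$, so that their own noise is harmless. Its coefficients would therefore exceed $h$ by a power of $M$. After $J$ levels they would be $M^{\Theta(J)}$, and no lower bound would follow.

**Case 2: Measurement through a five-cycle.** Add four dummies and use the Hessian

$$h\begin{pmatrix}1&-1&1&1&-1\\-1&1&-1&1&1\\1&-1&1&-1&1\\1&1&-1&1&-1\\-1&1&1&-1&1\end{pmatrix}.$$

This is $h$ times the Horn matrix. Raising two adjacent variables together costs nothing, however large $h$ is. Each edge therefore reveals a sum $z_j=w_{j-1}+w_j$, with indices modulo 5, and

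$$w_0=\tfrac12(z_1-z_2+z_3-z_4+z_5).$$

When the dummies rest at their bounds, $\xi_0$ has its original curvature.

**Case 3: No convex substitute.** A positive semidefinite form that vanishes on directions spanning the $\xi_0$ axis also vanishes on that axis. The gadget thus needs both nonconvexity and active bounds.

## 5. CONCLUSION AND FUTURE WORK

Under Assumptions A and B, exact second-order points and local minimizers of bound constrained quadratics do not have polynomial smoothed complexity. Random linear perturbation gives strict complementarity, but a polynomial dependence on $1/\epsilon$ remains necessary for algorithms that are polynomial in the dimension.

The result is conditional, and it concerns perturbations of the linear term, as proposed in [2]. It excludes every polynomial bound but does not determine the true growth rate. Determining that rate, perturbing $H$ as well, and removing Assumption A are left for future work.

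## 6. REFERENCES

[1] S. Lu, Z. Zhao, K. Huang, and M. Hong, "Perturbed projected gradient descent converges to approximate second-order points for bound constrained nonconvex problems," in *Proc. ICASSP*, 2019.

[2] S. Lu, M. Razaviyayn, B. Yang, K. Huang, and M. Hong, "SNAP: Finding approximate second-order stationary solutions efficiently for non-convex linearly constrained problems," arXiv:1907.04450, 2019.

[3] D. A. Spielman and S.-H. Teng, "Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time," *Journal of the ACM*, 2004.

[4] M. Nouiehed, J. D. Lee, and M. Razaviyayn, "Convergence to second-order stationarity for constrained non-convex optimization," arXiv:1810.02024, 2018.

[5] Y. Xie and S. J. Wright, "Complexity of a projected Newton-CG method for optimization with bounds," arXiv:2103.15989, 2021.

[6] A. A. Ahmadi and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope," arXiv:2008.05558, 2020.

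[7] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of computing KKT solutions of quadratic programs," in *Proc. STOC*, 2024.

[8] A. Kontogiannis, I. Panageas, and V. Pollatos, "The computational complexity of avoiding strict saddle points in constrained optimization," arXiv:2604.02285, 2026.

[9] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM Journal on Computing*, 2006.

[10] O. Angel, S. Bubeck, Y. Peres, and F. Wei, "Local max-cut in smoothed polynomial time," in *Proc. STOC*, 2017.

[11] Y. Giannakopoulos, A. Grosz, and T. Melissourgos, "On the smoothed complexity of combinatorial local search," arXiv:2211.07547, 2022.

[12] D. Cortild and C. Cartis, "From worst-case to smoothed complexity in continuous optimization," arXiv:2611.14282, 2026.

[13] L. Michel and A. Scott, "Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut," preprint, 2023.

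[14] X. Chen, X. Deng, and S.-H. Teng, "Settling the complexity of computing two-player Nash equilibria," *Journal of the ACM*, 2009.

[15] C. Peikert and S. Shiehian, "Noninteractive zero knowledge for NP from (plain) learning with errors," in *Proc. CRYPTO*, 2019.

[16] J. Holmgren, A. Lombardi, and R. D. Rothblum, "Fiat–Shamir via list-recoverable codes," in *Proc. STOC*, 2021.

[17] M. Sudan, "Decoding of Reed Solomon codes beyond the error-correction bound," *Journal of Complexity*, 1997.

[18] M. Hall and M. Newman, "Copositive and completely positive quadratic forms," *Proceedings of the Cambridge Philosophical Society*, 1963.

[19] A. A. Schäffer and M. Yannakakis, "Simple local search problems that are hard to solve," *SIAM Journal on Computing*, 1991.

[20] T. S. Motzkin and E. G. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canadian Journal of Mathematics*, 1965.

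[21] A. Ta-Shma and D. Zuckerman, "Extractor codes," *IEEE Transactions on Information Theory*, 2004.

[22] M. Saks and S. Zhou, "$\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$," *Journal of Computer and System Sciences*, 1999.
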